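# AN ELEMENTARY PROOF OF THE CHEN–ZHAO THEOREM ON ALMOST SURE L₁ CONVERGENCE OF DATA-BASED HISTOGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chen and Zhao proved that a histogram on a data-dependent partition of the line into intervals converges almost surely in $L_1$ to the underlying density. Their conditions are that, almost surely, the cells shrink at almost every point and each bounded set meets $o(n/\log n)$ cells. We give a short proof whose only probabilistic tools are Markov's inequality and the Borel–Cantelli lemma, and which requires only $o(n)$ cells. The same argument proves their theorem for axis-parallel boxes of shrinking diameter in $R^d$. With an additional counting lemma, we show that $o(n)$ such boxes suffice in every fixed dimension.

*AMS Subject Classification.* Primary 62G07; Secondary 62G20, 60F15.

*Key Words:* Data-based histogram, density estimation, strong consistency.

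## 1. INTRODUCTION AND MAIN RESULTS

Let $X_1,X_2,\dots$ be independent real random variables with common distribution $\mu$ and density $f$, and let $\mu_n$ be the empirical distribution of the first $n$ of them. Let $K_n=K_n(X_1,\dots,X_n)$ be a partition of $R^1$ into intervals of positive length, called *cells*. Write $I_n(x)$ for the cell containing $x$, and $|A|$ for the Lebesgue measure of $A$. The data-based histogram and its error are

$$f_n(x)=\frac{\mu_n(I_n(x))}{|I_n(x)|},\qquad \Delta_n=\int|f_n-f|\,dx, \tag{1}$$

with $f_n=0$ on unbounded cells. Let $C_{nt}$ be the number of cells that meet $V_t=[-t,t]$. As is implicit in [4], the partition rule is taken to be jointly measurable in $x$ and the sample.

Chen and Rubin [3] gave conditions for $\Delta_n\to0$ in probability. Chen and Zhao [4] obtained almost sure convergence under condition 1 below together with $C_{nt}=o(n/\log n)$ a.s. for each $t$. Extensions to $L_r$ norms appear in [13]. We prove the result of [4] in the following stronger form.

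**Theorem 1.** *Let $f$ be any density on $R^1$, and assume that*

1. *for almost every $x$, $|I_n(x)|\to0$ a.s.;*
2. *for every $t>0$, $C_{nt}=o(n)$ a.s.*

*Then $\Delta_n\to0$ a.s.*

The proof in [4] uses the Komlós–Major–Tusnády approximation, a bound on Brownian increments, and a division of the cells into classes according to their probabilities. The simplest earlier approach known to us is that of Lugosi and Nobel [10]. They apply the Vapnik–Chervonenkis inequality to unions of cells, and then count the ways in which the admissible partitions can split a sample. Their method already permits $o(n)$ intervals, so on the line our contribution is the proof and not the rate.

We dispense with the Vapnik–Chervonenkis inequality, the symmetrization behind it, and the counting of partitions. Since $f_n$ has mass at most one, only the cells that contain *too few* observations matter. Their union can be approximated from inside by intervals of one fixed grid with about $\varepsilon^2n$ pieces. Such a grid has so few subsets that a union bound controls all of them at once.

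The ingredients are classical. The one-sided reduction is Scheffé's [11]. The quantile grid is the bracketing device of the Glivenko–Cantelli theorem, and the union bound over its subsets is the one behind the Bretagnolle–Huber–Carol inequality; see [12] for both. The comparison of $f_n$ with the cell averages of $f$ is taken from [4].

Sections 2 and 3 contain the complete proof of Theorem 1. Section 4 treats boxes in $R^d$.

## 2. A LEMMA

The following statement holds in any dimension.

**Lemma 1.** *Let $\varepsilon>0$. For each large $n$, let $\mathcal U_n$ be a nonrandom family of at most $e^{\varepsilon^2n}$ Borel sets. Then with probability one, for all large $n$,*

$$\mu(A)-\mu_n(A)\le 2\varepsilon+\mu(A\setminus U) \tag{2}$$

*simultaneously for all $U\in\mathcal U_n$ and all Borel sets $A\supset U$.*

*Proof.* Fix $U$, and put $p=\mu(U)$, $S=n\mu_n(U)$ and $\lambda=2\varepsilon$. Since $S$ is binomial and $1-e^{-\lambda}\ge\lambda-\lambda^2/2$,

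$$Ee^{\lambda(np-S)}=e^{\lambda np}\big(1-p(1-e^{-\lambda})\big)^n\le e^{n\lambda^2/2}.$$

Markov's inequality gives $P(np-S>\lambda n)\le e^{-n\lambda^2/2}=e^{-2\varepsilon^2n}$. Hence the probability that $\mu(U)-\mu_n(U)>2\varepsilon$ for some $U\in\mathcal U_n$ is at most $e^{-\varepsilon^2n}$. By the Borel–Cantelli lemma, this almost surely happens only finitely often. As $\mu_n(A)\ge\mu_n(U)$, (2) follows. ∎

**Remark.** The tail estimate is the usual Chernoff bound, in a form weaker than Hoeffding's [7]. The set $A$ in (2) may depend on the sample in any way.

## 3. PROOF OF THEOREM 1

Fix $t,\varepsilon>0$ and put $Q_n(x)=\mu(I_n(x))/|I_n(x)|$. Let $A_n$ be the union of those cells $I$ that meet $V_t$ and satisfy $\mu(I)>\mu_n(I)$. We have

$$\tfrac12\Delta_n\le\int(f-f_n)^+dx\le\mu(V_t^c)+\int(f-Q_n)^+dx+\big[\mu(A_n)-\mu_n(A_n)\big]. \tag{3}$$

The first inequality holds because $\int f_n\le\int f$. For the second, bound $(f-f_n)^+$ by $f$ outside $V_t$ and by $(f-Q_n)^++(Q_n-f_n)^+$ on $V_t$. The integral of $(Q_n-f_n)^+$ over a cell $I$ is at most $(\mu(I)-\mu_n(I))^+$.

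By condition 1 and Fubini's theorem, with probability one $|I_n(x)|\to0$ for almost every $x$. On this event $Q_n\to f$ almost everywhere, by Lebesgue's differentiation theorem. Since $(f-Q_n)^+\le f$, dominated convergence gives

$$\int(f-Q_n)^+dx\to0\quad\text{a.s.} \tag{4}$$

For the last term of (3), cut the line into $N=\lfloor\varepsilon^2n\rfloor$ nonrandom *grid intervals*, each of probability $1/N$. This is possible because $\mu$ has no atoms. Let $\mathcal U_n$ consist of their $2^N\le e^{\varepsilon^2n}$ unions, and let $U$ be the union of the grid intervals contained in $A_n$.

A grid interval that meets $A_n$ without lying in it contains an endpoint of one of the cells forming $A_n$. There are at most $2C_{nt}$ such endpoints, so $\mu(A_n\setminus U)\le2C_{nt}/N$. By Lemma 1 and condition 2, almost surely for large $n$,

$$\mu(A_n)-\mu_n(A_n)\le2\varepsilon+2C_{nt}/N=2\varepsilon+o(1). \tag{5}$$

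Combining (3)–(5) gives $\limsup\frac12\Delta_n\le\mu(V_t^c)+2\varepsilon$ a.s. Letting $t\to\infty$ and $\varepsilon\to0$ along sequences proves the theorem. ∎

**Remark.** In condition 2, $o(n)$ cannot be replaced by $O(n)$. Take $f$ uniform on $[0,1)$ and the cells $[i/n,(i+1)/n)$. Then $\Delta_n$ is at least the total length of the empty cells in $[0,1)$, whose mean is $(1-1/n)^n\to e^{-1}$. As $\Delta_n\le2$, it does not tend to zero even in probability.

## 4. MULTIDIMENSIONAL CASE

Now let $f$ be a density on $R^d$, with $d$ fixed. The cells are *boxes*, that is, products of $d$ intervals of positive length, and $V_t=[-t,t]^d$. The other definitions are unchanged. Condition 1 becomes

(I) for almost every $x$, $\operatorname{diam}I_n(x)\to0$ a.s.

The next result is Theorem 2 of [4], where it is based on an inequality for Vapnik–Chervonenkis classes.

**Theorem 2.** *If (I) holds and $C_{nt}=o(n/\log n)$ a.s. for every $t>0$, then $\Delta_n\to0$ a.s.*

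*Proof.* Inequality (3) holds as before. To obtain (4), let $T_ng(x)=|I_n(x)|^{-1}\int_{I_n(x)}g$, so that $Q_n=T_nf$ and $\int|T_ng|\le\int|g|$. Work on the event of probability one where $\operatorname{diam}I_n(x)\to0$ for almost every $x$. If $g\ge0$ is continuous and integrable, then $T_ng\to g$ almost everywhere, so $\int(g-T_ng)^+\to0$ by dominated convergence. Therefore

$$\limsup\int(f-Q_n)^+dx\le2\int|f-g|\,dx.$$

The right side can be made arbitrarily small, which proves (4).

Next cut each coordinate axis into $n\ge2$ intervals of marginal probability $1/n$. A *grid box* is a product whose factors are unions of consecutive such intervals, the empty union being allowed. There are at most $n^{2d}$ grid boxes, and each cell $I$ contains a grid box $B$ with $\mu(I\setminus B)\le2d/n$.

Let $\mathcal U_n$ consist of the unions of at most $m=\lfloor\varepsilon^2n/(2d\log n)\rfloor$ grid boxes. It has at most $n^{2dm}\le e^{\varepsilon^2n}$ members. Almost surely $C_{nt}\le m$ for large $n$, and then $A_n$ contains some $U\in\mathcal U_n$ with $\mu(A_n\setminus U)\le2dC_{nt}/n\to0$. Lemma 1 completes the proof as in Section 3. ∎

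This finishes the proof of both theorems of [4]. The rest of the paper shows, with more work, that the logarithm is unnecessary here too.

For arbitrary boxes, the usual Vapnik–Chervonenkis bounds retain a logarithmic factor; see, for example, [6]. Chen, Davis and Rubin [2] studied the worst-case deviation of $\mu_n$ from $\mu$ over partitions into rectangles with bounded side ratios. The following theorem places no restriction on side ratios. We have not found it, or Lemma 2 for general $d$, in the literature.

**Theorem 3.** *If (I) holds and $C_{nt}=o(n)$ a.s. for every $t>0$, then $\Delta_n\to0$ a.s.*

A *dyadic box of order $k$* is a set

$$\prod_{i=1}^d\big[j_i2^{-a_i},(j_i+1)2^{-a_i}\big)\subset[0,1)^d,$$

where the $a_i$ and $j_i$ are nonnegative integers and $\sum a_i=k$. Its *shape* is $(a_1,\dots,a_d)$. A *packing* is a set, possibly empty, of pairwise disjoint dyadic boxes of order $k$.

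**Lemma 2.** *There are at most $\exp(c_d2^k)$ packings of order $k$, where $c_d=2\sum_{q\ge0}(2q+3)^d2^{-q}$.*

For planar tilings an exponential bound is known [8]. The first half of our proof is a sparseness argument in the spirit of Córdoba and Fefferman [5]. The second half is the Kleitman–Winston method [9], written as an induction.

*Proof.* Put $x_0=0$ and $x_q=2(2q+1)^d2^k$ for $q\ge1$. We first claim that any family of more than $x_q$ dyadic boxes of order $k$ has a member that meets at least $4^q$ members, itself included.

This is trivial for $q=0$. For $q\ge1$, suppose that no member does, and sort the boxes into $(2q+1)^d$ classes by their shapes modulo $2q+1$. Let $R\ne R'$ be intersecting boxes of one class, with shapes $a$ and $a'$. These shapes differ but have the same sum, so $a_i'\ge a_i+2q+1$ for some $i$. Thus $|R\cap R'|\le2^{-2q-1}|R|$.

It follows that at least half of each box is covered by no other box of its class. Each class therefore has at most $2\cdot2^k$ members, and the family has at most $x_q$. This proves the claim.

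Now set $p_j=2^{-q}$ for $x_q<j\le x_{q+1}$, and $\Phi(x)=\prod_{j=1}^x(1+p_j)$. We show by induction on $x$ that a family of at most $x$ boxes contains at most $\Phi(x)$ packings. The case $x=0$ is clear. Consider a family of $x$ boxes with $x_q<x\le x_{q+1}$, and put $p=2^{-q}$ and $D=4^q$. Choose a member $R$ that meets at least $D$ members.

At most $\Phi(x-1)$ packings omit $R$, and at most $\Phi(x-D)$ contain it. Since $p_j\ge p$ for $j\le x$,

$$\frac{\Phi(x-1)}{\Phi(x-D)}\ge(1+p)^{D-1}\ge1+p(D-1)\ge pD=\frac1p .$$

The total is thus at most $(1+p)\Phi(x-1)=\Phi(x)$, which completes the induction. Finally,

$$\log\Phi(x)\le\sum_jp_j\le\sum_{q\ge0}2^{-q}x_{q+1}=c_d2^k. \qquad ∎$$

*Proof of Theorem 3.* Both (3) and (4) remain valid. Fix $t$ and $\varepsilon$, and identify $V_t$ with the unit cube by translation and scaling. For large $n$, let $k$ be the largest integer with $c_d2^k\le\varepsilon^2n$, so that $2^{-k}=O(1/n)$. Let $\mathcal U_n$ consist of the unions of packings of order $k$. By Lemma 2 it satisfies the hypothesis of Lemma 1.

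Let $U$ be a member of $\mathcal U_n$ of largest volume contained in $A_n$. We claim that for every $L\ge1$,

$$|(A_n\cap V_t)\setminus U|\le 2d/L+(2L)^d2^{-k}C_{nt}. \tag{6}$$

The set $A_n\cap V_t$ is a disjoint union of at most $C_{nt}$ boxes, possibly degenerate. Discard those of volume less than $(2L)^d2^{-k}$; this accounts for the second term.

For each remaining box $B$, with sides $\ell_1,\dots,\ell_d$, choose integers $a_i\ge0$ with

$$\ell_i/(2L)<2^{-a_i}\le\ell_i/L.$$

Then $2^{-\sum a_i}>|B|/(2L)^d\ge2^{-k}$, so we may increase $a_1$ until $\sum a_i=k$. The dyadic boxes of this shape that lie in $B$ miss at most a fraction $2/L$ of each side, and hence at most a fraction $2d/L$ of $B$. Taken over all $B$, they form a packing. This proves (6).

Since $C_{nt}=o(n)$ and $L$ is arbitrary, the left side of (6) tends to zero a.s. By absolute continuity of $\mu$, we get $\mu(A_n\setminus U)\le\mu(V_t^c)+o(1)$. Now (2)–(4) give

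$$\limsup\tfrac12\Delta_n\le2\mu(V_t^c)+2\varepsilon\quad\text{a.s.},$$

and we let $t\to\infty$ and $\varepsilon\to0$. ∎

**Remark.** Lemma 2 also answers a question raised in [1]. Keep each dyadic box of order $k$ independently with probability $p$. The expected number of tilings of the cube by kept boxes is at most $(pe^{c_d})^{2^k}$. The critical probability for such a tiling is therefore at least $e^{-c_d}>0$. Its positivity was left open in [1] for $d\ge4$.
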